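\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Ic{\mathcal{I}}
\def\Lc{\mathcal{L}}
\def\Ec{\mathcal{E}}
\def\Mc{\mathcal{M}}
\def\Oc{\mathcal{O}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\ep{\hbox{ }\hfill$\Box$\medskip}

\begin{document}

\title{The Worst-Case Penalization Error for Coupled Systems\\ of Variational Inequalities with Gradient Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elie and Kharroubi approximate coupled systems of variational inequalities by penalized BSDEs and leave the rate of convergence open. We show that no polynomial rate holds under their assumptions. For the scalar constraint $Z^1\le 1$, we construct a degenerate diffusion and an unbounded terminal condition, with bounded derivatives of all orders, for which the error at every large penalty $n$ is at least $\exp(-C(\log n)^{2/3})$ and the value function is not H\"older continuous. The same lower bound holds, in the worst case over smooth perturbations of this example, for any algorithm using $n$ evaluations of the drift. We also prove the upper bound $C\exp(-c(\log n)^{\beta})$, with $\beta=\min(1-1/p,\,2/3)$, for convex monotone Lipschitz systems with bounded forward coefficients, a uniformly strict constraint and a Lyapunov function of order $p>1$. This exponent is optimal for every $p$.
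\end{abstract}

\noindent{\bf MSC Classification (2020):} 60H10, 93E20, 49L25, 35K85, 65C30.

\section{Introduction}

Cvitani\'c et al.\ (1998) and Peng (1999) constructed minimal solutions of backward stochastic differential equations (BSDEs) with a constraint on the gains process $Z$, and obtained them as increasing limits of penalized equations. Kharroubi et al.\ (2010) treated constraints on the jumps in the same way. Elie and Kharroubi (2010) allow for both types of constraint. They derive a probabilistic representation of the solution $v$ of the system
\begin{equation}\label{SVI}
\Big[-\partial_t v_i-\Lc^iv_i-f(i,\cdot,v,\sigma_i^\top Dv_i)\Big]\wedge\min_{j\in\Ic}h(i,j,\cdot,v_i,v_j,\sigma_i^\top Dv_i)=0
\end{equation}
on $\Ic\times[0,T)\times\R^d$, with relaxed terminal condition $g$. Here $\Ic:=\{1,\dots,m\}$ and $\Lc^i:=b_i\cdot D+\frac12{\rm tr}(\sigma_i\sigma_i^\top D^2)$. Their algorithm computes the solution $v^n$ of the penalized system
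\begin{equation}\label{PEN}
-\partial_t v^n_i-\Lc^iv^n_i-f(i,\cdot,v^n,\sigma_i^\top Dv^n_i)=n\sum_{j\in\Ic}\lambda_j\big[h(i,j,\cdot,v^n_i,v^n_j,\sigma_i^\top Dv^n_i)\big]^-,\qquad v^n_i(T,\cdot)=g_i,
\end{equation}
where $\lambda_j>0$. They leave the control of the error $v-v^n$ as an open problem.

The known results suggest a polynomial rate. For impulse control, Bernhart et al.\ (2012) obtain every order below $1/2$, under assumptions on the number and spacing of nearly optimal impulses. For stationary systems of quasi-variational inequalities with bounded data, Reisinger and Zhang (2020) obtain the orders $1/2$ and $1$ up to logarithms, depending on the regularity. In both works the constraint does not involve the gradient. When $Dv$ is constrained to a convex set independent of $x$, $g$ is bounded and $\sigma$ is uniformly invertible, Bouchard et al.\ (2018) show that $v$ is Lipschitz in space, and Kharroubi et al.\ (2021) base a convergent scheme on this fact.

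We show that the general system \eqref{SVI} behaves differently. To get uniqueness, Elie and Kharroubi (2010) assume that some superlinear function $\Lambda$ satisfies the constraint. It turns out that the growth of this function governs the rate. If $\Lambda$ has order $|x|^p$, set
\begin{equation}\label{beta}
\beta:=\min\Big(1-\frac1p\,,\ \frac23\Big).
\end{equation}
Our results concern the class of convex monotone systems described in Section \ref{Sec2}, in which $b$ and $\sigma$ are bounded and the constraint is uniformly strict at the origin.
\begin{itemize}\setlength\itemsep{0pt}
\item For every $p>1$ there is a smooth scalar example whose penalization error is at least $\exp(-C(\log n)^\beta)$ for infinitely many $n$, and for all large $n$ if $p\ge3$. It satisfies all the assumptions of Elie and Kharroubi (2010), and its value function is not locally H\"older continuous.
\item For every system in the class, the error at a given point is at most $C\exp(-c(\log n)^\beta)$.
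\item In the worst case over smooth perturbations of the example, the lower bound extends to all randomized algorithms that evaluate the drift at $n$ points.
\end{itemize}
The examples have a degenerate diffusion and an unbounded Lipschitz terminal condition.

The exponent has a heuristic explanation. A constraint on $Z$ is dual to a singular control problem, and penalization limits the rate of the control to $n$. The resulting delays are of order $1/n$. Each unit of control may multiply their effect by a constant, so they become visible once $k\approx\log n$ units have been spent. At distance $R$ from the origin the rewards are of size $R$, and an optimal controller can spend $k$ units there with probability about $e^{-k/R}$. The distance $R$ is reached either through the noise, with probability $e^{-R^2}$, or through the control, when $k\approx R^p$. The two routes give $\exp(-k^{2/3})$ and $\exp(-k^{1-1/p})$.

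The use of a clock variable and of rare Gaussian excursions to produce slow convergence comes from Hairer et al.\ (2015); see also Jentzen et al.\ (2016). Their examples are uncontrolled SDEs whose coefficients are not globally Lipschitz. Here all derivatives are bounded, and the instability has to be created by the optimal control.

Section \ref{Sec2} contains the assumptions and the two main theorems. We construct the example in Section \ref{Sec3} and prove the upper bound in Section \ref{Sec4}. Section \ref{Sec5} deals with arbitrary algorithms.

\paragraph{Notation.} $W$ is a $d$-dimensional Brownian motion and $(e_l)$ is the canonical basis of $\R^d$. $C_b^\infty$ is the space of smooth functions that are bounded together with all their derivatives. The positive constants $c$ and $C$ may change from line to line and never depend on $n$. The notation introduced in Section \ref{Sec3} is not used in Section \ref{Sec4}.

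\section{Constrained BSDEs with jumps and their penalization}\label{Sec2}

\subsection{The minimal solution}

Let $\mu$ be a Poisson measure on $\R_+\times\Ic$ with intensities $(\lambda_j)$, independent of $W$. The regime $I$ jumps to the marks of $\mu$, and $dX=b_I(X)dt+\sigma_I(X)dW$. The constrained BSDE is
\begin{gather*}
Y_t=g_{I_T}(X_T)+\int_t^Tf(I_s,X_s,Y_s+U_s,Z_s)ds+K_T-K_t-\int_t^TZ_s\cdot dW_s-\int_t^T\!\!\int_\Ic U_s(j)\mu(ds,dj),\\
h(I_{s-},j,X_s,Y_{s-},Y_{s-}+U_s(j),Z_s)\ge0,\qquad j\in\Ic,
\end{gather*}
with $K$ nondecreasing. We denote by $v_i(t,x)$ the value $Y_t$ of the minimal solution when $(I_t,X_t)=(i,x)$. The function $v^n$ is defined likewise from the unconstrained BSDE in which $dK$ is replaced by $n\sum_j\lambda_j[h]^-ds$. We work under the following assumptions, where $p>1$.

\medskip\noindent{\bf (A)}\vspace{-2mm}
\begin{enumerate}[(i)]\setlength\itemsep{0pt}
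\item $b,\sigma,f,h,g$ are Lipschitz. The functions $b$, $\sigma$, $f(i,\cdot,0,0)$ and $h(i,j,\cdot,0,0,0)$ are bounded.
\item $f(i,x,y,z)$ is convex in $(y,z)$ and nondecreasing in each $y_j$.
\item $h(i,j,x,y,y',z)$ is concave in $(y,y',z)$ and nonincreasing in $y'$, and $a\mapsto h(i,j,x,y+a,y'+a,z)$ is nondecreasing.
\item $h(i,j,x,0,0,0)\ge2\eps_0$ for some constant $\eps_0>0$.
\end{enumerate}

\noindent{\bf (B$_p$)} There is $\Lambda\in C^2(\R^d)$ such that, for $l=0,1,2$ and all $i,j,x$,
\[
\Lambda(x)\ge c(1+|x|)^p,\qquad|D^l\Lambda(x)|\le C(1+|x|)^{p-l},\qquad h(i,j,x,0,0,\sigma_i^\top D\Lambda(x))\ge0 .
\]

Elie and Kharroubi (2010) use three assumptions. Their {\bf (H0)} collects Lipschitz, growth and monotonicity conditions, all of which follow from {\bf (A)}. Their {\bf (H1)} asks for a solution of the constrained BSDE given by a function of linear growth. Their {\bf (H2)} is used only for uniqueness in \eqref{SVI} and its consequences. It consists of convexity and monotonicity conditions on $f$ and $h$, and of the existence of a nonnegative superlinear $C^2$ function $\Lambda'\ge g$ that satisfies $\Lc\Lambda'+f\le\rho\Lambda'$ for some $\rho>0$ and makes $h$ positive. Monotonicity is understood in the weak sense.

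By their Theorem 2.1 and Propositions 2.1 and 3.1, {\bf (H0)}-{\bf (H1)} imply that the minimal solution exists, that $v^n$ is a continuous viscosity solution of \eqref{PEN}, and that $v^n\uparrow v$. Since the coefficients do not depend on time, we can also consider negative initial times.

\begin{Proposition}\label{PropBasic}
Let {\bf (A)}-{\bf (B$_p$)} hold. Then {\bf (H1)} holds on $[-2T,T]$ and, for $n\ge1$ and $t\in[-2T,T]$,
\begin{equation}\label{apriori}
|v^n_i(t,x)|\le C(1+|x|),\qquad v^n_i(t,x)\ge g_i(x)-C(1+|x|)\sqrt{T-t}.
\end{equation}
\end{Proposition}

\noindent{\bf Proof.} By {\bf (A)}(iii)-(iv) and {\bf (B$_p$)},
\begin{equation}\label{slater}
h(i,j,x,y,y,\vartheta\,\sigma_i^\top D\Lambda(x))\ge\eps_0\qquad\text{for }y\ge0,\ 0\le\vartheta\le1/2 .
\end{equation}
Set $\bar v:=C_1e^{\rho(T-t)}(C_2+\Lambda)^{1/p}$. The first two derivatives of $(C_2+\Lambda)^{1/p}$ are bounded uniformly in $C_2\ge1$. We can therefore choose $C_1$ and $\rho$, independently of $C_2$, so that $\bar v\ge g_i$ and the first bracket in \eqref{SVI} is nonnegative at $(\bar v,\dots,\bar v)$. For $C_2$ large we have $D\bar v=\vartheta D\Lambda$ with $0\le\vartheta\le1/2$, so the constraint holds by \eqref{slater}. By It\^o's formula, $\bar v(\cdot,X)$ provides a solution of the constrained BSDE with $U=0$ and a jump of $K$ at $T$. This gives {\bf (H1)} and $v^1\le v^n\le\bar v$. Now \eqref{apriori} follows from the standard estimate $|v^1_i(t,x)-g_i(x)|\le C(1+|x|)\sqrt{T-t}$ for Lipschitz BSDEs.\ep

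\subsection{The penalization error}

Recall the definition \eqref{beta} of $\beta$.

\begin{Theorem}\label{ThLow}
Let $p>1$, $m=1$, $\lambda_1=1$, $d=8$, $T=14$, $f=0$ and $h=1-z_1$. There exist $b,\sigma\in C_b^\infty$ and $g$ with $Dg\in C_b^\infty$, satisfying {\bf (A)}-{\bf (B$_p$)} and {\bf (H0)}-{\bf (H1)}-{\bf (H2)}, such that
\[
v(0,0)-v^n(0,0)\ge e^{-C(\log n)^\beta}\qquad\text{and}\qquad v(0,0)-v(0,-e_3/n)\ge e^{-C(\log n)^\beta}
\]
for infinitely many $n$. If $p\ge3$, these inequalities hold for all large $n$.
\end{Theorem}

\begin{Theorem}\label{ThUp}
Let {\bf (A)}-{\bf (B$_p$)} hold, and fix $t\in[0,T)$ and a bounded subset of $\R^d$. There are $c,C>0$ such that, for $i\in\Ic$, $n\ge1$ and $x,x'$ in this subset,
\begin{equation}\label{upper}
v_i(t,x)-v^n_i(t,x')\le Ce^{-c(\log n)^\beta}+n^{1/4}|x-x'|^2 .
\end{equation}
\end{Theorem}

Taking $x'=x$ in \eqref{upper} bounds the penalization error. Since $v^n\le v$, we also get $|v_i(t,x)-v_i(t,x')|\le Ce^{-c(\log n)^\beta}$ whenever $|x-x'|\le1/n$. By Theorem \ref{ThLow}, $\beta$ cannot be increased in either estimate.

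\section{A slowly converging example}\label{Sec3}

In this section $m$, $\lambda_1$, $d$, $T$, $f$ and $h$ are as in Theorem \ref{ThLow}. Since $n[h]^-=\max_{0\le\nu\le n}\nu(z_1-1)$, equation \eqref{PEN} is a Bellman equation with Lipschitz coefficients and a compact control set. Its unique viscosity solution of linear growth is the value function
\begin{equation}\label{control}
v^n(t,x)=\sup_{0\le\nu\le n}\E\Big[g(X_T)-\int_t^T\nu_a\,da\Big],\qquad dX=b(X)dt+\sigma(X)(dW+\nu e_1dt),\quad X_t=x,
\end{equation}
where $\nu$ is progressively measurable, and the dynamic programming principle holds; see Pham (2009), Chapters 3 and 4. Thus $v$ is the same supremum over all bounded $\nu\ge0$. We define $b$ and $\sigma$ by writing down the controlled equation.

\subsection{The coefficients}

We fix four smooth functions on $\R$:
\begin{itemize}\setlength\itemsep{0pt}
\item $\phi$ is even, nonincreasing on $\R_+$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, so that $|\phi'|$ is smooth;
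\item $\gamma$ is nondecreasing, equal to $0$ on $\R_-$ and to $1$ on $[1,\infty)$;
\item $Q\in C_b^\infty$ satisfies $Q(a)=e^{-a}$ for $a\ge0$;
\item $\psi$ is nondecreasing, with $\psi(a)=e^a$ for $a\le0$ and $\psi(a)=a$ for $a\ge2$.
\end{itemize}
We write $x=(s,\kappa,y,r,\xi,u,w,\theta)$ and use the same letters for the components of $X$. The first one is a clock: $ds=dt$. The functions $\chi_l:=\phi(s-4l)$, $l=0,\dots,3$, split time into the four phases $[0,2]$, $[2,6]$, $[6,10]$ and $[10,14]$. In each phase, the components other than $s$ that are not mentioned are frozen. The first two phases are
\begin{gather}
d\kappa=\chi_0\,\phi(|x|/20)\,\phi(\kappa/6)\,(dW^1+\nu\,dt),\qquad dy=-\phi(2s)\phi(\kappa)\,dt,\label{ph0}\\
dr=\chi_1\,dW^2.\label{ph1}
\end{gather}

The last two phases consist of blocks located at different values of $r$. Let $q:=p\wedge3$, so that $\beta=1-1/q$. Let $A\ge4$ be a constant, which is fixed in Proposition \ref{PropBlock}. To a large number $N$ we associate
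\begin{gather*}
R:=AN,\qquad\bar R:=N^{2/(q-1)},\qquad R^*:=R\vee\bar R,\qquad k:=\bar R^q=N^2\bar R=N^{2/\beta},\\
\delta:=e^{2-k},\qquad\eps:=e^{-\sqrt N},\qquad\eta:=e^{-N},
\end{gather*}
and, for $r>0$, the functions
\[
\omega(r):=r^{1-q}\phi(r/\bar R)\big(1-\phi(2r/R)\big),\qquad\zeta:=\psi\big(\theta+\log(\eta r)\big),\qquad V:=\frac{rw}{\zeta}.
\]
We take $N$ so large that $R\ge16$, $4\eta R^*\le1$, $\delta\le1$ and $|\omega|,|\omega'|\le1$. Note that $\omega=0$ if $p\ge3$, because then $R/2\ge2\bar R$.

Put $dS:=\chi_2(dW^1+\nu\,dt)$ and $dS':=\chi_3(dW^1+\nu\,dt)$, with $S_6=S'_6=0$, and let $\circ$ denote Stratonovich integration. The \emph{block system} of index $N$ is given on $[6,10]$ by
\begin{equation}\label{ph2}
\left\{\begin{aligned}
dr&=\omega(r)\circ dS, &dy&=(y+\delta)\phi(y)\circ dS,\\
d\xi&=\phi(\xi)\Big(\chi_2\,dW^2+\frac{dS}{Nr}\Big),\qquad &du&=\eps N^2|\phi'(N\xi)|\,d\langle\xi\rangle,\\
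dw&=\eta\,rN\,Q(u/\eps)\,\phi(N\xi)\,d\xi,
\end{aligned}\right.
\end{equation}
and on $[10,14]$ by
\begin{equation}\label{ph3}
d\theta=\phi\Big(\frac{\theta}{6r}\Big)dS',\qquad dw=\phi\Big(\frac{w}{8(1+\zeta)}\Big)\,\frac w\zeta\,d\zeta,
\end{equation}
where $d\zeta$ is expanded by It\^o's formula. Its cutoff and its reward are
\[
\Xi_N:=\1_{r>0}\Big(1-\phi\Big(\frac{4r}R\Big)\Big)\phi\Big(\frac r{2R^*}\Big)\prod_{l\ne4}\phi\Big(\frac{x_l}{100r}\Big),\qquad g_N:=\theta-8r+\gamma\Big(\frac\theta r-2\Big)(V+8r).
\]

Take $N_1$ large and $N_{j+1}:=100N_j^{2/(q-1)}$. The corresponding intervals $[R/4,4R^*]$ are disjoint. The coefficients $b,\sigma$ are the sums of those of the clock, of \eqref{ph0}-\eqref{ph1}, and of the It\^o coefficients of the block systems of index $N_j$ multiplied by $\Xi_{N_j}$, $j\ge1$. Finally,
\[
g:=\kappa+\gamma(y)+\sum_{j\ge1}\Xi_{N_j}\,g_{N_j}.
\]

The components play the following roles. The first phase records in $y$ the delay caused by the bound $\nu\le n$, and the second selects a block. In \eqref{ph2} the control drives $y$ away from $-\delta$, and spending $k$ units earns the bonus $\gamma(y)=1$ if no delay was recorded. The expense is credited to the account $V$. The variables $\xi$ and $u$ add a martingale to this account which keeps it of order $r$, although $k$ is much larger than $r$. The account is stored as $w=\eta V$ to keep the derivatives of the coefficients bounded, and \eqref{ph3} restores it to a size that a Lipschitz reward can pay out.

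\begin{Lemma}\label{LemReg}
We have $b,\sigma,Dg\in C_b^\infty$, and {\bf (A)}-{\bf (B$_p$)} and {\bf (H0)}-{\bf (H1)}-{\bf (H2)} hold.
\end{Lemma}

\noindent{\bf Proof.} On the support of $\Xi_N$ we have $N\le R/4\le r\le4R^*$ and $|x_l|\le200r$ for all $l$. The estimates below hold on this support, uniformly in $N$. First, $D^l\Xi_N=O(r^{-l})$. The coefficients of $r,y,\xi,\theta$ are bounded together with their derivatives. In \eqref{ph2}, the derivatives of order $l\ge0$ of the coefficients of $u$ and $w$ are $O(\eps N^{l+2})$ and $O(\eta R^*N^{l+1}\eps^{-l})$, and both tend to $0$ as $N\to\infty$.

In \eqref{ph3}, up to factors that are bounded together with their derivatives, the coefficients of $w$ are
\[
\tilde\phi\Big(\frac w{1+\zeta}\Big)\cdot\frac{(1+\psi)\psi^{(i)}}{\psi}\big(\theta+\log(\eta r)\big),\qquad i=1,2,\qquad\text{where }\tilde\phi(a):=a\phi(a/8).
\]
These are also bounded together with their derivatives, since $\tilde\phi$ has compact support, $(1+\psi)\psi^{(i)}/\psi\in C_b^\infty$, and the derivatives of $\zeta$ are bounded. Where $\theta\ge2r$ we have $\zeta=\theta-N+\log r\ge r$. Hence $D^l(\Xi_Ng_N)=O(r^{1-l})$ for $l\ge0$. This proves the regularity and {\bf (A)}.

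Choose a smooth $\Pi>0$, homogeneous of degree one outside the unit ball, such that $\Pi=r$ on $\{r\ge1,\ \max_l|x_l|\le201r\}$. Set $\Lambda:=c\,\Pi^p$. The contribution of a block to $\sigma e_1\cdot D\Lambda$ is $cp\,r^{p-1}\Xi_N\chi_2\,\omega(r)\le cp$. The contribution of \eqref{ph0} has compact support. Thus {\bf (B$_p$)} holds for small $c$, and {\bf (H0)}-{\bf (H1)} follow. Finally, {\bf (H2)} holds with $\Lambda':=\Lambda/2+C$ for $C$ large, because $f=0$ and $h$ is affine and depends only on $z$.\ep

\subsection{The value of a block}

We start $X$ at time $6$ from $(6,\kappa,y_0,r_0,0,0,0,0)$, where $|\kappa|\le12$, $y_0\in[-2,0]$ and $r_0\in\R$. Then $\kappa$ is frozen and $y$ stays in $[-2,2]$. On this range the cutoffs do not depend on $(\kappa,y)$. For a given control, the other components therefore do not depend on $(\kappa,y_0)$, and $y$ solves a scalar SDE with random Lipschitz coefficients, so it is nondecreasing in $y_0$. It follows that the value of $v^n$ at this initial condition has the form
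\[
\kappa+U^n(r_0,y_0),\qquad\text{with }U^n\text{ nondecreasing in }y_0 .
\]
We set $U:=\lim_nU^n$.

Now fix $N=N_j$ and $r_0\in[R,2R]$. The coefficients of $r$ vanish at $r=R/4$ and at $r=4R^*$, so $X$ stays between these two hyperplanes. Hence
\begin{equation}\label{crude}
|g(X_T)-\kappa|\le CR^* .
\end{equation}
In the rest of this subsection, $(r,y,\xi,u,w,\theta)$ denotes the solution of the block system \eqref{ph2}-\eqref{ph3} \emph{without} the cutoff $\Xi_N$, with the same initial condition and the same control as $X$. This system is triangular. Its solution is global and satisfies
\begin{equation}\label{ranges}
R/2\le r\le2R^*,\qquad|y|,|\xi|\le2,\qquad0\le u\le C\eps N^2\le1,\qquad|\theta|\le12r.
\end{equation}
The fraction of the expense that is refunded is
\[
\pi:=\chi_2\,e^{-u/\eps}\phi(N\xi)+\chi_3\,\phi\big(\theta/(6r)\big)\ \in[0,1].
\]
We denote by $B$ and $B'$ the martingale parts of $S$ and $S'$.

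\begin{Lemma}\label{LemAccount}
For every bounded control $\nu\ge0$, there are a centered random variable $\Mc$ with $\E[\Mc^2]\le C(NR^*)^2$ and an event $\Ec$ with $\P(\Ec^c)\le6e^{-R^2/288}$, on which $\sup|B'|\le R/2$ and
\begin{equation}\label{account}
g(X_T)-\kappa-\int_6^T\nu\,dt\ \le\ \gamma(y_T)+\Mc-\int_6^T(1-\pi)\nu\,dt .
\end{equation}
Equality holds on $\Ec\cap\{\theta_T\ge3r_T\}$.
\end{Lemma}

\noindent{\bf Proof.} On $[6,10]$ set $\hat\xi:=N\xi$, $\hat u:=u/\eps$ and $G:=\int_6^\cdot e^{-\hat u}\phi(\hat\xi)\,d\hat\xi$. On this interval $\theta=0$ and $\zeta=\eta r$, so $V=w/\eta=\int_6^\cdot r\,dG$.

We first bound $G$. Let $\Psi(a):=\int_0^a\phi$, so that $|\Psi|\le2$. By It\^o's formula,
\[
G=e^{-\hat u}\Psi(\hat\xi)-\frac12\int_6^\cdot e^{-\hat u}\phi'(\hat\xi)\,d\langle\hat\xi\rangle+\int_6^\cdot e^{-\hat u}\Psi(\hat\xi)\,d\hat u .
\]
Since $d\hat u=|\phi'(\hat\xi)|\,d\langle\hat\xi\rangle$, we obtain, whatever the control,
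\[
|G|\le2e^{-\hat u}+\tfrac52(1-e^{-\hat u})\le3 .
\]

Let $\Ec$ be the event that the three martingales $\int_6^\cdot\omega(r)dB$, $\int_6^\cdot G\,\omega(r)dB$ and $B'$ stay in $[-R/2,R/2]$. Their brackets are at most $36$, so the exponential martingale inequality gives the bound on $\P(\Ec^c)$. We have
\[
dr=\omega(r)dB+da+\tfrac12\omega\omega'(r)\chi_2^2\,dt,\qquad a:=\int_6^\cdot\omega(r)\chi_2\nu\,dt .
\]
The process $a$ is nondecreasing, and $a\le r-r_0+R/2+2\le r$ on $\Ec$. Moreover $0\le\langle r,G\rangle\le8/R\le1$. Integration by parts gives, on $\Ec$ and on $[6,10]$,
\[
|V|=\Big|rG-\int_6^\cdot G\,dr-\langle r,G\rangle\Big|\le3r+(R/2+3r+6)+1\le8r .
\]

In particular $|w_{10}|\le8\zeta_{10}$. The solution of \eqref{ph3} is then $w=w_{10}\,\zeta/\zeta_{10}$, so $V$ is constant on $[10,14]$. Thus $|w|\le8\zeta\le96r$ on $[6,14]$. Together with \eqref{ranges}, this shows that the block solution stays in $\{\Xi_N=1\}$ on $\Ec$. By pathwise uniqueness it coincides with $X$ on $\Ec$. Since $V+8r\ge0$, we get
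\[
g(X_T)\le\kappa+\gamma(y_T)+\theta_T+V_{10}\quad\text{on }\Ec,
\]
with equality if $\theta_T\ge3r_T$.

Finally, $\phi(\xi)=1$ wherever $\phi(N\xi)\ne0$, so $dV=e^{-\hat u}\phi(\hat\xi)(rN\chi_2\,dW^2+dS)$ on $[6,10]$. Hence $\theta_T+V_{10}=\Mc+\int_6^T\pi\nu\,dt$, where $\Mc$ is a stochastic integral whose integrand is bounded by $CNR^*$.\ep

\begin{Proposition}\label{PropBlock}
There are $A\ge4$ and $C$ such that, if $N_1$ is large enough, then for every $N=N_j$,
\[
U(r_0,0)-U(r_0,-\delta)\ge e^{-CN^2},\qquad r_0\in[R,2R].
\]
\end{Proposition}

\noindent{\bf Proof.} The numbers $R^*$ and $k$ grow polynomially in $N$, and $\E[\Mc\1_\Ec]=-\E[\Mc\1_{\Ec^c}]$. By the Cauchy--Schwarz inequality, for fixed $A$, large $N$ and every control,
\begin{equation}\label{negligible}
|\E[\Mc\1_\Ec]|+C(R^*+k)\,\P(\Ec^c)\le e^{-R^2/600}.
\end{equation}

\noindent{\bf Step 1. The initial value $y_0=-\delta$.} In this case $y$ is constant and $\gamma(y_T)=0$. By \eqref{crude}, \eqref{account} and \eqref{negligible}, $U(r_0,-\delta)\le e^{-R^2/600}$.

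\smallskip\noindent{\bf Step 2. A control for $y_0=0$.} Let $K_t:=k\,((t-7)^+)^{1/\beta}$ for $t\le8$, and let $\tau$ be the first time at which $|N\xi|=1$. We use
\[
\nu_t:=\dot K_t\,\1_{\{7\le t\le8,\ t<\tau\}}+5r_{10}\,\1_{\{11\le t\le12\}} .
\]
This control is bounded and $\int_6^T\nu\,dt\le k+10R^*$. Before $\tau$ we have $u=0$ and $\phi(N\xi)=1$. On $\Ec$, the process $S'$ stays in $[-r_{10},6r_{10}]$, so $\theta=S'$ and $\theta_T\ge4r_T$. Therefore, on $\Ec$, we have $\pi=1$ wherever $\nu>0$, and \eqref{account} is an equality. With \eqref{crude} and \eqref{negligible} this yields
\begin{equation}\label{lowU}
U(r_0,0)\ge\E[\gamma(y_T)]-e^{-R^2/600}.
\end{equation}
On the event $\{\tau>8,\ \sup|B|\le1\}$ we have $S_{10}\ge k-1$. Now $y_T$ is the value at time $S_{10}$ of the integral curve of $(y+\delta)\phi(y)$ issued from $0$. This curve is nondecreasing and equals $a\mapsto\delta(e^a-1)$ until it reaches $1$. Since $\delta(e^{k-1}-1)=e-\delta>1$, we have $\gamma(y_T)=1$ on this event.

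\smallskip\noindent{\bf Step 3. The probability of the bonus.} Let $\rho$ be the integral curve of $\omega$ with $\rho(0)=r_0$. It is nondecreasing and $1$-Lipschitz. We also have $\rho(a)\ge a^{1/q}$ for $a\in[0,k]$, because either $\rho(a)\ge\bar R$ or $\rho(a)^q=r_0^q+qa$. On $[6,8]$ define
\[
\bar r:=\rho(B+K),\qquad\bar\xi:=N\int_6^\cdot\chi_2\,dW^2+\int_6^\cdot\frac{\dot K}{\bar r}\,dt+\int_6^\cdot\frac{dB}{\bar r}.
\]
Up to time $\tau\wedge8$ we have $r=\bar r$ and $N\xi=\bar\xi$. Consider the event
\[
\mathcal B:=\Big\{\sup|B|\le1,\ \ \sup_{t\le8}\Big|\int_6^t\frac{dB}{\bar r}\Big|\le\frac13\Big\}.
\]
It depends only on $W^1$. Since $\bar r\ge R/2$, its probability exceeds an absolute positive constant for large $N$. On $\mathcal B$ and for $t\in[7,8]$,
\[
\bar r_t\ge\tfrac12\rho(K_t)\ge\tfrac12\bar R\,(t-7)^{1/(q-1)},\qquad\dot K_t=\beta^{-1}N^2\bar R\,(t-7)^{1/(q-1)}.
\]
Hence the drift $\dot\varphi:=\dot K/(N\bar r)$ is at most $2N/\beta$. It is supported in $[7,8]$, where $\chi_2=1$.

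For a symmetric set $\mathcal S$ of paths and a deterministic shift $\varphi$, the Cameron--Martin formula and Jensen's inequality give
\[
\P(W^2+\varphi\in\mathcal S)\ge e^{-\frac12\int\dot\varphi^2dt}\,\P(W^2\in\mathcal S).
\]
We apply this conditionally on $W^1$. Combined with the small ball estimate $\P(\sup_{t\le2}|W^2_t|\le a)\ge e^{-C/a^2}$, it gives on $\mathcal B$
\[
\P\Big(\sup_{t\le8}\Big|\int_6^t\chi_2\,(dW^2+d\varphi)\Big|\le\frac1{3N}\ \Big|\ W^1\Big)\ge e^{-2N^2/\beta^2-9CN^2}.
\]
When this event and $\mathcal B$ both occur, $|\bar\xi|\le2/3$ on $[6,8]$, and so $\tau>8$. By Step 2, $\E[\gamma(y_T)]\ge e^{-C_qN^2}$ for large $N$, where $C_q$ depends on $q$ but not on $A$.

We choose $A\ge4$ with $A^2\ge600(C_q+1)$. The result follows from Step 1 and \eqref{lowU}.\ep

\subsection{Proof of Theorem \ref{ThLow}}

During $[2,6]$ the control has no effect on $X$. By dynamic programming, for $|\kappa|\le12$ and $y\in[-2,0]$,
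\[
v^n\big(2,(2,\kappa,y,0,\dots,0)\big)=\kappa+H^n(y),\qquad H^n(y):=\E[U^n(\mathcal N,y)],
\]
where $\mathcal N$ is a centered Gaussian variable with variance in $[2,4]$. The functions $H^n$ are continuous and nondecreasing. They increase to the finite function $H:=\E[U(\mathcal N,\cdot)]$.

Set $\Delta(a):=H(0)-H(-a)$, which is nondecreasing in $a$. Let $\delta_j$ be the value of $\delta$ for $N=N_j$. Since $U(r_0,\cdot)$ is nondecreasing for every $r_0$, Proposition \ref{PropBlock} gives
\[
\Delta(\delta_j)\ge\P(AN_j\le\mathcal N\le2AN_j)\,e^{-CN_j^2}\ge e^{-C'N_j^2}.
\]
Fix $l\ge1$ and set $n_j:=\lfloor\delta_j^{-1/l}\rfloor$, so that $\log n_j\sim N_j^{2/\beta}/l$. For $n\le n_j$ we have $\Delta(n^{-l})\ge\Delta(\delta_j)$. If $p\ge3$, then $N_{j+1}=100N_j$, so $\log n_{j+1}\le C\log n_j$. We conclude that
\begin{equation}\label{Delta}
\Delta(n^{-l})\ge e^{-C_l(\log n)^\beta}\quad\text{for infinitely many $n$, and for all large $n$ if $p\ge3$.}
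\end{equation}

We now start at time $0$ from $y_0e_3$, with $y_0\in[-1,0]$. On $[0,2]$ we have $|\kappa|\le12$, $y\in[-2,y_0]$ and $|x|\le20$. Therefore
\begin{equation}\label{DPP}
v^n(0,y_0e_3)=\sup_{0\le\nu\le n}\E\Big[H^n(y_2)-\int_0^2\big(1-\chi_0\,\phi(\kappa/6)\big)\nu\,dt\Big].
\end{equation}
In particular $v(0,-e_3/n)\le H(-1/n)$.

Take $y_0=0$. For the feedback control $\nu=n\,\phi(\kappa/3)\1_{t\le1}$, the integral in \eqref{DPP} vanishes and
\[
n\,\E|y_2|\le\E\int_0^2\nu\,dt=\E[\kappa_2]\le12 .
\]
For $n'\le n$ we have $v(0,0)\ge\E[H^{n'}(y_2)]$. Letting $n\to\infty$ and then $n'\to\infty$, we obtain $v(0,0)\ge H(0)$.

Now let $n\ge4$, and let $\nu\le n$ be arbitrary. With probability at least $1/2$, $|W^1|\le1/2$ on $[0,1/(2n)]$. In that case $|\kappa|\le1$ on this interval, and so $y_2\le-1/(2n)$. By \eqref{DPP},
\[
v^n(0,0)\le\tfrac12H(0)+\tfrac12H(-1/(2n)).
\]
Both differences in Theorem \ref{ThLow} are therefore at least $\frac12\Delta(n^{-2})$. The theorem follows from \eqref{Delta} and Lemma \ref{LemReg}.\ep

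\section{A quantitative comparison argument}\label{Sec4}

We prove Theorem \ref{ThUp}. As in the comparison theorems of Bouchard (2009) and Kharroubi et al.\ (2010), we take a convex combination of $v^n$ and a strict supersolution. We then iterate this perturbation, in the spirit of the geometric convergence of iterated optimal stopping; see Hanouzet and Joly (1978) and Proposition 4.1 in Reisinger and Zhang (2020). Each step halves the error, at the price of a smaller domain and a larger doubling parameter.

By time homogeneity we may take $t=0$ in \eqref{upper}. If $p>3$, the function $(1+\Lambda)^{3/p}$ satisfies {\bf (B$_3$)} by the concavity of $h$, so we assume $p\le3$. Let $L$ be a Lipschitz constant of $f$, for the supremum norm in $y$, such that $|f(i,x,y,z)|\le L(1+|y|_\infty+|z|)$. For large $n$, set
\[
R:=\big(\tfrac12\log n\big)^{1/p},\qquad\tilde\Lambda(t,x):=\Lambda(x)+\frac{R^p(T-t)}{2T},\qquad\Oc_\ell:=\{t\le T,\ \tilde\Lambda\le\ell\}.
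\]
For $\ell\le R^p$, $\Oc_\ell$ is a compact subset of $(-T,T]\times\{|x|\le CR\}$. By \eqref{apriori} there is $C_0\ge1$ such that $M:=C_0R$ satisfies
\begin{equation}\label{defM}
|v^{n'}_i(t,x)|\le M+|x-x'|^2\quad\text{for }n'\ge1,\ (t,x)\in[-2T,T]\times\R^d,\ (t',x')\in\Oc_{R^p}.
\end{equation}

\subsection{A strict supersolution}

\begin{Lemma}\label{LemBarrier}
There are constants $G,C_1\ge1$ such that, for $n$ large and $\ell\le R^p$, some $C^2$ function $\Gamma\ge M$ satisfies on $\Oc_\ell$
\[
-\partial_t\Gamma-\Lc^i\Gamma-f(i,\cdot,(\Gamma,\dots,\Gamma),\sigma_i^\top D\Gamma)\ge1,\qquad h(i,j,\cdot,\Gamma,\Gamma,\sigma_i^\top D\Gamma)\ge\eps_0,\qquad\Gamma\le CM .
\]
Moreover, $\Gamma\ge(12G+1)M$ on $\Oc_\ell\cap\{\tilde\Lambda=\ell\}$, and $\Gamma\le2GM$ on $\Oc_{\ell-C_1R}$.
\end{Lemma}

\noindent{\bf Proof.} Set $\rho:=2L+1$, $G:=e^{2\rho T}$ and, for a constant $A\ge1$,
\[
\Gamma:=Me^{\rho(T-t)}(1+12GE),\qquad E:=\exp\Big(\frac{\tilde\Lambda-\ell}{AR}\Big).
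\]
Since $b$ and $\sigma$ are bounded, we have on $\Oc_\ell$
\[
-\partial_tE-\Lc^iE-L|\sigma_i^\top DE|\ge\frac E{AR}\Big(\frac{R^p}{2T}-CR^{p-1}-\frac CAR^{2p-3}\Big).
\]
As $2p-3\le p$, this is nonnegative when $A$ and $n$ are large. The left side of the first inequality of the lemma is then at least $\rho\Gamma-L(1+\Gamma)\ge1$. Next, $D\Gamma=\vartheta D\Lambda$ with $0\le\vartheta\le12G^2C_0/A$, so \eqref{slater} gives the second inequality for large $A$. The remaining bounds hold with $C_1:=A\log(12G)$.\ep

\subsection{Halving the error}

Fix $n'\ge n$ and write $u:=v^{n'}$. No constant below depends on $n'$. With $\tau:=n^{-1/2}$, define
\[
P:=|x-x'|^2+\tau^{-2}\big(t'-(1-\tau)t\big)^2,\qquad\mathcal D(\ell,\alpha):=\max\big\{u_i(t,x)-v^n_i(t',x')-\alpha P\big\},
\]
where the maximum is over $i\in\Ic$, $(t,x)\in[-2T,T]\times\R^d$ and $(t',x')\in\Oc_\ell$. The factor $1-\tau$ keeps $t'$ away from the boundary layer of $v^n$ at time $T$.

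\begin{Proposition}\label{PropHalf}
There is $C_*\ge1$ such that the following holds for all large $n$. Let $\ell\in[R^p/2,R^p]$, $\eps\in[2^{-R^{p-1}},2M]$, $\alpha_0\ge n^{1/8}$ and $\alpha_1:=\alpha_0e^{C_*R}\le n^{1/4}$. Then
\[
\mathcal D(\ell,\alpha_0)\le\eps\quad\Longrightarrow\quad\mathcal D(\ell-C_*R,\alpha_1)\le\eps/2 .
\]
\end{Proposition}

\noindent{\bf Proof.} We take $C_*\ge C_1$. The constants $C$ below do not depend on $C_*$. Set
\[
\eta:=\frac{\eps}{12GM}\le\frac16,\qquad w_i:=(1-\eta)v^n_i+\eta\Gamma .
\]
Since $R^{p-1}=o(\log n)$, every negative power of $n$ is $o(\eta)$, uniformly in $\eps$. By \eqref{defM} and Lemma \ref{LemBarrier},
\begin{equation}\label{wbounds}
w\ge v^n\ \text{ on }\Oc_\ell,\qquad w\ge v^n+\eps\ \text{ on }\Oc_\ell\cap\{\tilde\Lambda=\ell\},\qquad w\le v^n+\eps/4\ \text{ on }\Oc_{\ell-C_*R}.
\end{equation}
By \eqref{PEN}, Lemma \ref{LemBarrier}, the convexity of $f$ and the concavity of $h$,
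\begin{equation}\label{wsuper}
-\partial_tw_i-\Lc^iw_i-f(i,\cdot,w,\sigma_i^\top Dw_i)\ge\eta+n\sum_j\lambda_j\big[h(i,j,\cdot,w_i,w_j,\sigma_i^\top Dw_i)-\eta\eps_0\big]^-
\end{equation}
in the viscosity sense in the interior of $\Oc_\ell$. Over the same set as for $\mathcal D(\ell,\alpha)$, define
\[
S(\alpha):=\max\ e^{-L(T-t)}\big(u_i(t,x)-w_i(t',x')-\alpha P\big).
\]
This function is nonincreasing and $S(\alpha_0)\le\eps$. By \eqref{wbounds}, it suffices to prove $S(\alpha_1)\le e^{-3LT}\eps/4$. Suppose that this fails.

\smallskip\noindent{\bf Step 1. Choice of the doubling parameter.} Let $J_0:=\lfloor C_*R\rfloor$. The numbers $S(2^l\alpha_0)$, $0\le l\le J_0$, lie in $(e^{-3LT}\eps/4,\eps]$. Hence some $\alpha=2^l\alpha_0$ with $1\le l\le J_0$ satisfies $S(\alpha/2)-S(\alpha)\le\eps/J_0$. Let $(i,t,x,t',x')$ be a maximizer for $S(\alpha)$. Using it as a competitor for $S(\alpha/2)$, we get
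\begin{equation}\label{smallP}
\alpha P\le2e^{3LT}\eps/J_0\le C\eta/C_* .
\end{equation}
In particular $|x-x'|\le Cn^{-1/16}$ and $|t'-(1-\tau)t|\le C\tau n^{-1/16}$. For large $n$, this implies $t'<T$ and $t>-2T$.

If $\tilde\Lambda(t',x')=\ell$, then $S(\alpha)\le0$ by \eqref{wbounds}. If $t=T$, then $T-t'\le2T\tau$ and, by \eqref{apriori},
\[
S(\alpha)\le g_i(x)-v^n_i(t',x')\le Cn^{-1/16}+CR\sqrt\tau=o(\eps).
\]
Both cases are impossible, so the maximizer is an interior point.

\smallskip\noindent{\bf Step 2. The viscosity inequalities.} The function $u_i(t,x)-S(\alpha)e^{L(T-t)}-w_i(t',x')-\alpha P$ attains its maximum $0$ at this point. Put
\[
\bar S:=S(\alpha)e^{L(T-t)}>0,\qquad a:=-2\alpha\tau^{-2}\big(t'-(1-\tau)t\big),\qquad\pi:=2\alpha(x-x').
\]
We apply Theorem 3.2 of Crandall et al.\ (1992) in the space-time variables, with parameter $1/(2\alpha)$. The Hessian of $P$ does not mix space and time. We thus obtain a limiting superjet of $u_i$ at $(t,x)$ and a limiting subjet of $w_i$ at $(t',x')$, with time derivatives $(1-\tau)a-L\bar S$ and $a$, with common space gradient $\pi$, and with space Hessians $\mathbf X$ and $\mathbf X'$ such that
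\begin{equation}\label{ishii}
\mathbf Xz\cdot z-\mathbf X'z'\cdot z'\le6\alpha|z-z'|^2,\qquad z,z'\in\R^d .
\end{equation}
Set
\[
F:=b_i(x)\cdot\pi+\tfrac12{\rm tr}\big(\sigma_i\sigma_i^\top(x)\mathbf X\big)+f(i,x,u,\sigma_i^\top(x)\pi),\qquad h_j:=h(i,j,x,u_i,u_j,\sigma_i^\top(x)\pi),
\]
with $u$ evaluated at $(t,x)$. Define $F'$ and $h'_j$ in the same way from $x'$, $\mathbf X'$ and $w(t',x')$. By \eqref{PEN} and \eqref{wsuper},
\begin{align}
-(1-\tau)a+L\bar S-F&\le n'\sum_j\lambda_j[h_j]^-,\label{sub}\\
-a-F'&\ge\eta+n\sum_j\lambda_j[h'_j-\eta\eps_0]^-.\label{super}
\end{align}
From \eqref{smallP} and \eqref{ishii} we get $|a|\le Cn^{5/8}$, $F\le Cn^{1/4}$ and $-F'\le Cn^{1/4}$.

Since $i$ is a maximizer, $u_j-w_j\le u_i-w_i=\bar S+\alpha P$ for all $j$, and this last number is positive. The monotonicity and Lipschitz conditions in {\bf (A)}, together with \eqref{ishii}, then yield
\begin{equation}\label{diffs}
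h_j\ge h'_j-C(\alpha P+|x-x'|),\qquad F-F'\le L\bar S+C(\alpha P+|x-x'|).
\end{equation}

\smallskip\noindent{\bf Step 3. The penalty of $u$ vanishes.} By \eqref{super}, $h'_j\ge\eta\eps_0-Cn^{-3/8}$. Hence, by \eqref{smallP} and \eqref{diffs},
\[
h_j\ge\eta\eps_0-C\eta/C_*-o(\eta)>0
\]
if $C_*$ and then $n$ are large. The right side of \eqref{sub} is therefore zero. Eliminating $a$ between \eqref{sub} and \eqref{super}, we obtain
\[
(1-\tau)\eta\le(1-\tau)(F-F')+\tau F-L\bar S\le C\eta/C_*+o(\eta).
\]
This is a contradiction if $C_*$ and then $n$ are large.\ep

\noindent{\bf Proof of Theorem \ref{ThUp}.} By \eqref{defM}, $\mathcal D(R^p,n^{1/8})\le2M$. Let $J:=\lfloor R^{p-1}/(4C_*)\rfloor$. Then $C_*RJ\le R^p/4$ and $e^{C_*RJ}\le n^{1/8}$. We can therefore apply Proposition \ref{PropHalf} $J$ times, which gives
\[
\mathcal D\big(\tfrac34R^p,n^{1/4}\big)\le2M\,2^{-J}\le Ce^{-c(\log n)^{1-1/p}}.
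\]
For large $n$, the set $\Oc_{3R^p/4}$ contains $(0,x')$ for all $x'$ in the given bounded set. We take $t=t'=0$ and let $n'\to\infty$ to get \eqref{upper}. The finitely many remaining values of $n$ are covered by increasing $C$.\ep

\section{Numerical consequences}\label{Sec5}

Let $p\ge3$. By Theorem \ref{ThUp}, a penalty $n=\exp(C(\log\frac1\eps)^{3/2})$ brings the bias of the scheme of Elie and Kharroubi (2010) below a small $\eps$. By Theorem \ref{ThLow}, a penalty of this form can be necessary. We now show that no other scheme based on evaluations of the coefficients has polynomial cost in the worst case.

Fix $p>1$ and an integer $l\ge1$. Let $\mathcal P_l$ be the set of problems obtained from the example of Theorem \ref{ThLow} by replacing $b$ with $b+\tilde b$, where $\tilde b\in C_b^\infty$ and its derivatives up to order $l$ are bounded by $1$. These problems satisfy {\bf (A)}-{\bf (B$_p$)} and {\bf (H0)}-{\bf (H1)}-{\bf (H2)} with common constants. An \emph{algorithm of cost $n$} knows all the data except $\tilde b$. It evaluates the drift and any of its derivatives at no more than $n$ points, chosen adaptively and possibly at random, and returns an estimate $\hat v$ of $v(0,0)$.

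\begin{Theorem}\label{ThAlg}
There is $C>0$ such that, for infinitely many $n$, and for all large $n$ if $p\ge3$, every algorithm of cost $n$ satisfies
\[
\sup_{\mathcal P_l}\ \E|\hat v-v(0,0)|\ge e^{-C(\log n)^\beta}.
\]
\end{Theorem}

\noindent{\bf Proof.} We use the classical method of hidden bumps, see Novak (1988), and the notation of Section \ref{Sec3}. Split $[0,1]$ into $4n$ intervals of equal length, and run the algorithm with $\tilde b=0$. For one of these intervals, with midpoint $s_0$ say, the probability that some evaluation point has its first coordinate in the interior of the interval is at most $1/4$. Set
\[
\tilde b(x):=-n^{-l-1}\phi\big(16n(s-s_0)\big)\,e_3 .
\]
For large $n$ this defines an element of $\mathcal P_l$. With the same random seed, the algorithm returns the same estimate for both problems with probability at least $3/4$.

The perturbation vanishes for $s\ge1$, and it forces $y_2\in[-2,-n^{-l-3}]$ for every control when $n\ge8$. Formula \eqref{DPP} remains valid with the same functions $H^n$. The perturbed value is thus at most $H(-n^{-l-3})$, whereas the unperturbed one is at least $H(0)$. One of the two mean errors is therefore at least $\frac38\Delta(n^{-l-3})$, and we conclude by \eqref{Delta}.\ep

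\begin{Remark}
Our lower bounds use the dependence of $h$ on $z$, the degeneracy of $\sigma$ and the linear growth of $g$. They do not exclude polynomial rates when one of these features is removed. We have identified the exponent $\beta$, but not the constant in front of $(\log n)^\beta$.
\end{Remark}

\section*{References}
{\small\setlength\parindent{0pt}\setlength\parskip{3pt}

Bernhart, M., Pham, H., Tankov, P., Warin, X. (2012). Swing options valuation: a BSDE with constrained jumps approach. In \emph{Numerical Methods in Finance}, Springer. arXiv:1101.0975.

Bouchard, B. (2009). A stochastic target formulation for optimal switching problems in finite horizon. \emph{Stochastics} 81.

Bouchard, B., Elie, R., Moreau, L. (2018). Regularity of BSDEs with a convex constraint on the gains-process. \emph{Bernoulli} 24. arXiv:1409.5369.

Crandall, M., Ishii, H., Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27.

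Cvitani\'c, J., Karatzas, I., Soner, H. M. (1998). Backward stochastic differential equations with constraints on the gains-process. \emph{Ann. Probab.} 26.

Elie, R., Kharroubi, I. (2010). Probabilistic representation and approximation for coupled systems of variational inequalities. \emph{Statist. Probab. Lett.} 80. arXiv:0909.0998.

Hairer, M., Hutzenthaler, M., Jentzen, A. (2015). Loss of regularity for Kolmogorov equations. \emph{Ann. Probab.} 43. arXiv:1209.6035.

Hanouzet, B., Joly, J.-L. (1978). Convergence uniforme des it\'er\'es d\'efinissant la solution d'une in\'equation quasi variationnelle abstraite. \emph{C. R. Acad. Sci. Paris} 286.

Jentzen, A., M\"uller-Gronbach, T., Yaroslavtseva, L. (2016). On stochastic differential equations with arbitrary slow convergence rates for strong approximation. \emph{Commun. Math. Sci.} 14.

Kharroubi, I., Lim, T., Warin, X. (2021). Discretization and machine learning approximation of BSDEs with a constraint on the gains-process. \emph{Monte Carlo Methods Appl.} 27. arXiv:2002.02675.

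Kharroubi, I., Ma, J., Pham, H., Zhang, J. (2010). Backward SDEs with constrained jumps and quasi-variational inequalities. \emph{Ann. Probab.} 38. arXiv:0805.4676.

Novak, E. (1988). \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Math. 1349, Springer.

Peng, S. (1999). Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type. \emph{Probab. Theory Related Fields} 113.

Pham, H. (2009). \emph{Continuous-time Stochastic Control and Optimization with Financial Applications}. Springer.

Reisinger, C., Zhang, Y. (2020). Error estimates of penalty schemes for quasi-variational inequalities arising from impulse control problems. \emph{SIAM J. Control Optim.} 58. arXiv:1901.07841.

}

\end{document}
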